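\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\etal}{\emph{et al.\@}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Making Things Up from One-Way Functions:\\ A Quantum/Classical Generator Separation}
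\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that pairs $(x,f(x))$, with $x$ uniformly random, can be generated efficiently. Must $f$ be easy to predict? Sweke, Seifert, Hangleiter and Eisert conjectured a learning-theoretic form of this implication. Chen gave a counterexample from one-way permutations, and asked whether one-way functions suffice. We show that the answer depends on whether the generator is quantum. Our main result is that any exponentially hard one-way function yields, \emph{with no oracle}, a function that is not even weakly learnable, although a quantum computer can prepare its examples, and even its quantum examples, from scratch. In contrast, relative to a random oracle and a PSPACE oracle, where such one-way functions exist, every classical generator can be turned into a predictor. The main tool is a quantum algorithm that outputs a uniformly random instance of a hard search problem together with the \emph{complete} list of its solutions.
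\end{abstract}

\section{Introduction}

Writing a solved exercise can be much easier than solving one set by somebody else, and learning theory has a model for each task. In Valiant's PAC model \cite{Val84}, a learner sees examples $(x,f(x))$ and must go on to label new inputs. In the generative model of Kearns \etal~\cite{KMRRSS94}, it sees samples from a distribution and must only go on to produce more of them. Sweke, Seifert, Hangleiter and Eisert \cite{SSHE21} studied the second model for quantum learners, and distinguished learners that output a classical sampling circuit from learners that output a quantum one.

The two models meet at the distribution $D_f$ of pairs $(x,f(x))$ with $x$ uniform. A predictor for $f$ gives a generator for $D_f$. Sweke \etal~conjectured a converse, which would carry hardness results for supervised learning over to generative learning.

\begin{conjecture}[\cite{SSHE21}, informal, see Conjecture~\ref{conj:formal}]\label{conj:informal}
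Whenever the distributions $D_f$, for $f$ in a class $\mathcal C$, can be efficiently learned by a generator, the class $\mathcal C$ can be efficiently PAC learned under the uniform distribution.
\end{conjecture}

While studying the power of quantum samples, Chen \cite{Che26} gave a counterexample relative to an oracle for a one-way permutation $\pi$. Its core is that $(\pi(s),\langle r,s\rangle)$ is easy to sample, has a uniform first component, and has a label that is hard to compute from that component. Chen asked whether the permutation can be replaced by a one-way function.

There is a good reason to expect that it cannot. A generator for $D_f$ has to do two things at once: make $x$ uniform, and make the label a function of $x$. Hashing a one-way function down to a short output achieves the first, and making it injective achieves the second. Doing both is what a permutation is for, and by the work of Rudich \cite{Rud88} and Kahn, Saks and Smyth \cite{KSS00}, there is no black-box construction of one-way permutations from one-way functions. This leaves the following question.
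\begin{framed}\itshape
\noindent Can unstructured hardness alone make uniformly random examples easy to generate and hard to label?
\end{framed}

\subsection{Our Results}

Our main result is that for quantum generators the answer is yes. All hardness assumptions are against quantum circuits.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{inf:main}
Assume that there is an exponentially hard one-way function, or that the short integer solution (SIS) problem is polynomially hard. Then there is a boolean function $f$ on $n$ bits whose quantum example $2^{-n/2}\sum_x\ket{x,f(x)}$ can be prepared to any accuracy $\epsilon$ in time $\poly(n/\epsilon)$, but which no polynomial-size family of quantum circuits predicts with inverse-polynomial advantage.
\end{theorem}

The one-way function need not be injective or regular, and it is used as a black box. Our second result shows that no such construction exists for classical generators.

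\begin{theorem}[Informal, see Theorem~\ref{thm:classical}]\label{inf:classical}
With probability $1$, relative to a random oracle and a PSPACE oracle, an efficient algorithm converts every classical generator that is $\epsilon$-close to some $D_f$ into a predictor for $f$ with error $O(\epsilon)$. In particular, Conjecture~\ref{conj:informal} for classical generators is true relative to these oracles.
\end{theorem}

A random oracle provides exponentially hard one-way functions. So in a single oracle world, the conjecture is true for classical generators and false for quantum ones (Corollary~\ref{cor:both}). Put differently, the barrier between one-way functions and one-way permutations extends to all classical samplers of uniform solved instances, and quantum samplers get past it. They do so by the following algorithm, which needs no assumption.

\begin{theorem}[Informal, see Theorem~\ref{thm:sieve}]\label{inf:sieve}
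Let $g$ be any efficiently computable function on $m$ bits. An instance $x$ consists of two hash functions, and $u$ solves $x$ if the first vanishes on $g(u)$ and the second vanishes on $u$. If the first hash is somewhat shorter than the min-entropy of $g$, and the second leaves a small linear number of solutions on average, then a polynomial-time quantum algorithm prepares
\[
\textstyle\sum_x\ket{x}\,\ket{\text{the list of all solutions of }x},
\]
suitably normalized, with exponentially small error.
\end{theorem}

Thus the algorithm learns that none of the exponentially many other strings solves its instance, after evaluating $g$ only polynomially many times.

\paragraph{A comment on generators.} The conjecture is stated in \cite{Che26} for learners, classical or quantum, that output classical generators. For this version Theorem~\ref{inf:classical} answers Chen's question negatively, as far as relativizing constructions go. Theorem~\ref{inf:main} concerns quantum generators, the QGEN model of \cite{SSHE21}. These are quantum circuits with classical descriptions and classical outputs, such as Born machines.

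\paragraph{On the source of hardness.} As in \cite{Che26}, a hypothesis must be a circuit that can be run efficiently, and our concept is hard because it has no such approximation. Membership queries and quantum examples therefore do not help the learner. We do not obtain Theorem~\ref{inf:main} from an arbitrary one-way function of merely polynomial hardness. For injective ones we obtain a generator with negligible error (Remark~\ref{rem:injective}).

\subsection{Our Techniques}

A classical sampler can choose a string $u$ and \emph{plant} it, by drawing a random instance that $u$ solves. This favours instances with many solutions, and it says nothing about the solutions that were not planted. Interference repairs both defects. Let $\chi_u(x)$ indicate that $u$ solves $x$. The correct record of whether $u$ is a solution is
\[
\ket{\text{no}}+\chi_u(x)\ket{\text{yes}}-\chi_u(x)\ket{\text{no}}.
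\]
We read this as a superposition of three actions: do nothing; plant $u$ and record it; plant $u$ with a minus sign and do not record it. The third action cancels the part of the first in which $u$ is a solution by accident. When we multiply out this expression over all $u$, almost all the weight falls on terms that plant only a few strings.

The cancellation needs the algorithm to forget the strings it planted without recording them, and these strings are hard to recover from the instance. They are, however, easy to recover from its Fourier transform. We take the second hash function to be a low-degree polynomial. In the Fourier basis, a polynomial with a few planted points is a Reed--Solomon syndrome of those points, so a decoder can erase them. The analysis is then short. At each correct output, all terms of the amplitude have the same sign, and they add up to nearly the ideal value. Since the state has norm one, little is left for incorrect outputs. To get Theorem~\ref{inf:main}, we choose the hash length by a pigeonhole argument on the preimage sizes of $g$, and apply the Goldreich--Levin theorem.

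For Theorem~\ref{inf:classical}, the predictor first queries every oracle point that the generator is likely to have read, given $x$. If both labels remain plausible, then executions that output $(x,0)$ and $(x,1)$ usually read disjoint sets of the remaining points. We plant both executions in the oracle. Since the generator is accurate, the label of $x$ is usually that of the execution planted last. But disjoint plantings commute, which is a contradiction. A learner's generator may also depend on the oracle in an arbitrary way. To handle this, we use Talagrand's inequality to make the failure probability small enough for a union bound over all generators.

\subsection{Related Work}

\paragraph{Generation and prediction.} Hard functions with easily generated examples go back to the trapdoor constructions of Kearns and Valiant \cite{KV94}. Xiao \cite{Xia10} showed that hardness of PAC learning implies hardness of generative learning, when the class is allowed to change. Molteni, Marshall and Dunjko \cite{MMD25} and Kurkin, Molteni and Dunjko \cite{KMD26} turn classical generators into predictors using an NP oracle. In our setting that oracle would need access to the random oracle, and would destroy one-way functions. Blanc \etal~\cite{BKLST25} separate quantum from classical sampling circuits relative to a random oracle. Theorem~\ref{inf:main} separates quantum sampling from \emph{quantum} prediction.

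\paragraph{Erasing by decoding.} Uncomputing a register with a decoder before a Fourier transform is Regev's idea \cite{Reg09}. It underlies the algorithm of Yamakawa and Zhandry \cite{YZ24}, oblivious LWE sampling \cite{DFS24}, and decoded quantum interferometry \cite{JSW25}; see \cite{RS26} for recent developments. Steps 1, 5 and 6 of our algorithm follow the template of \cite{JSW25}. We apply it to a code of exponential length, whose sparse syndromes can still be decoded quickly, as in \cite{DORS08}. Those algorithms produce good solutions to a given instance, or instances without known witnesses. Ours produces a uniform instance with all of its witnesses. Hashing the output of a function according to its preimage size is a standard device \cite{IL90}.

\paragraph{Black-box separations.} The results closest to Theorem~\ref{inf:classical} are those of \cite{Rud88,KSS00}, and Smyth's theorem that approximate certificates for both values of a function give a shallow decision tree \cite{Smy02}. A generator may have many executions for each output, some with the wrong label, and we give a direct argument for this weighted setting. Querying likely points comes from \cite{IR89,BM09}. Fixing a few points to neutralize oracle-dependent advice is in the spirit of \cite{Unr07}.

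\subsection{Outline}
Section~\ref{sec:prelim} contains definitions and the results we quote. We prove Theorem~\ref{inf:sieve} in Section~\ref{sec:sieve}, Theorem~\ref{inf:main} in Section~\ref{sec:quantum}, and Theorem~\ref{inf:classical} in Section~\ref{sec:classical}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-two logarithm, $\|$ for concatenation, $\langle r,w\rangle$ for the inner product modulo $2$, and $\TV$ for total variation distance.

\subsection{PAC Learning}

For $f\colon\bits^n\to\bits$, let $D_f$ be the distribution of $(x,f(x))$ for uniform $x$, and let $\ket{D_f}=2^{-n/2}\sum_x\ket{x,f(x)}$. The \emph{error} of a circuit $h$ is $\Pr[h(x)\ne f(x)]$, over uniform $x$ and any randomness or measurements of $h$. Its \emph{advantage} is $1/2$ minus its error.

\begin{definition}[Learners]
Let $\mathcal C$ be a class of boolean functions. Consider an algorithm that is given $n,\epsilon,\delta$ and samples from $D_f$, for any $f\in\mathcal C$ on $n$ bits, and outputs the classical description of a circuit in time $\poly(n,1/\epsilon,\log(1/\delta))$. It is an efficient
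\begin{enumerate}
\item \emph{PAC learner} if, with probability $1-\delta$, the circuit has error at most $\epsilon$;
\item \emph{GEN learner} (respectively \emph{QGEN learner}) if the circuit is classical (respectively quantum) and, with probability $1-\delta$, its output distribution is within TV distance $\epsilon$ of $D_f$.
\end{enumerate}
A classical PAC learner must output a classical circuit. A quantum one may output either kind.
\end{definition}

\begin{conjecture}[\cite{SSHE21}, see also \cite{Che26}]\label{conj:formal}
If $\mathcal C$ has an efficient classical (quantum) GEN learner, then it has an efficient classical (quantum) PAC learner.
\end{conjecture}

The \emph{QGEN version} says that an efficient QGEN learner implies an efficient quantum PAC learner.

\subsection{Circuits and Oracles}

Quantum circuits use a fixed finite universal gate set, and their size counts wires. In describing algorithms, we also allow one-qubit rotations whose squared entries are given rationals. With these we can prepare exactly, in polynomial time, the state $\sum_j\sqrt{\pi_j}\ket j$ for an explicit rational distribution $\pi$, and the uniform superposition over $\{0,\dots,K-1\}$ for $K$ given in binary. The finished circuit is compiled into the fixed gate set by the Solovay--Kitaev theorem, up to a global phase and at a cost polylogarithmic in the inverse error.

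A circuit prepares a state \emph{within $\epsilon$} if its output is within Euclidean distance $\epsilon$ of that state, with all work qubits zero. The measurement outcomes are then within TV distance $\epsilon$. An injective map on strings can be applied in place whenever it and its inverse are computable in polynomial time.

We write $\mathcal O=(H,\mathrm{TQBF})$, where $H\colon\bits^*\to\bits$ is uniformly random and TQBF is the usual PSPACE-complete language, which has no access to $H$. Relative to $\mathcal O$, all algorithms and circuits may query both parts, in superposition if they are quantum.

\subsection{One-way functions}

\begin{definition}[Exponentially hard one-way function]\label{def:owf}
A polynomial-time computable family $g_m\colon\bits^m\to\bits^{\poly(m)}$ is \emph{exponentially hard} if there is $c>0$ such that, for all large $m$, every quantum circuit of size at most $2^{cm}$ finds a preimage of $g_m(u)$, for uniform $u$, with probability at most $2^{-cm}$.
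\end{definition}

\begin{definition}[SIS]\label{def:sis}
Let $q$ be the least power of two with $q\ge m^3$, and let $a=\lfloor m/(2\log q)\rfloor$. We say that \emph{SIS is hard} if, for uniform $A\in\Z_q^{a\times(m+1)}$, every polynomial-size family of quantum circuits finds a nonzero $z\in\bits^{m+1}$ with $Az=0$ only with negligible probability.
\end{definition}

This is a standard assumption, supported by reductions from worst-case lattice problems \cite{Ajt96,MR07}. We use the following two results.

\begin{theorem}[Goldreich--Levin \cite{GL89}]\label{thm:gl}
Let $w\in\bits^L$, and let $h$ be a possibly randomized procedure with $\Pr_r[h(r)=\langle r,w\rangle]\ge 1/2+\alpha$. Given $\alpha$ and access to $h$, one can output in time $\poly(L/\alpha)$ a list that contains $w$ with probability at least $1/2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{CGLQ20}}]\label{thm:cglq}
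Let $g\colon[K]\to[K]$ be a random function. A quantum algorithm with $S$ bits of classical advice about $g$ and $T$ queries finds a preimage of $g(u)$ with probability $\tilde O((ST+T^2)/K)$, on average over $g$ and uniform $u$.
\end{theorem}

\subsection{Decoding and Concentration}

We identify $\bits^m$ with the field $\F=\F_{2^m}$, which can be constructed in deterministic polynomial time \cite{Sho90}, and write $\Tr\colon\F\to\F_2$ for the trace. For $S\subseteq\F$ with $|S|\le d$ and nonzero field elements $\beta=(\beta_u)_{u\in S}$, define the \emph{syndrome}
\[
\syn(S,\beta)=(s_0,\dots,s_{2d-1}),\qquad s_i=\sum_{u\in S}\beta_uu^i\qquad(0^0=1).
\]
The next lemma is classical Reed--Solomon decoding. We recall the proof because the running time must be polynomial in $m$, not in $|\F|$.

\begin{lemma}\label{lem:decode}
The pair $(S,\beta)$ can be computed from $\syn(S,\beta)$ in deterministic time $\poly(m,d)$.
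\end{lemma}
\begin{proof}
The matrix $(s_{i+l})_{0\le i,l<d}$ equals $V\operatorname{diag}(\beta)V^{\mathsf T}$, where $V$ is a Vandermonde matrix of full column rank. Its rank is therefore $j=|S|$. A monic polynomial $c$ of degree $j$ satisfies $\sum_lc_ls_{i+l}=\sum_u\beta_uc(u)u^i=0$ for all $0\le i<j$ exactly when it vanishes on $S$. So a linear system gives $\prod_{u\in S}(X-u)$. In characteristic two, its roots can be found in deterministic polynomial time \cite{Ber70}. A second linear system gives $\beta$.
\end{proof}

\begin{theorem}[Talagrand's convex distance inequality \cite{Tal95}]\label{thm:talagrand}
Let $\mathcal A,\mathcal B$ be events in a finite product probability space, and let $r\ge0$. Suppose that each $y\in\mathcal A$ has a vector $\alpha\ge0$ with $\|\alpha\|_2\le1$ such that $\sum_{i:y_i\neq y_i'}\alpha_i\ge r$ for all $y'\in\mathcal B$. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-r^2/4}$.
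\end{theorem}

\section{Generating Instances with All Their Solutions}\label{sec:sieve}

\subsection{Sieve Problems}

\begin{definition}[Sieve problem]\label{def:sieve}
A \emph{sieve problem} $\Sigma$ consists of a function $g\colon\bits^m\to\bits^{M-1}$, an integer $a\ge0$, and powers of two $q\ge2$ and $\lambda\ge1$, such that $\nu:=2^mq^{-a}\ge2^{5\lambda}$. Put
\[
d=16\lambda,\qquad p=\lambda/\nu,\qquad D=1/p-1,\qquad v(u)=1\|g(u)\in\bits^M,
\]
and let $E\subseteq\F$ be the $\F_2$-subspace spanned by the first $\log(1/p)$ coordinate vectors.

An \emph{instance} is a pair $x=(A,Q)$, where $A\in\Z_q^{a\times M}$ and $Q=\sum_{i<2d}Q_iX^i\in\F[X]$. We identify instances with the strings of length $N=aM\log q+2dm$. A point $u$ \emph{survives} $Q$ if $\Tr(\beta Q(u))=0$ for all $\beta\in E$. The sets of \emph{candidates} and \emph{solutions} are
\[
V_A=\{u: Av(u)=0\},\qquad W(x)=\{u\in V_A: u\text{ survives }Q\}.
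\]
A point $u$ is \emph{heavy} if $|g^{-1}(g(u))|>2^{-5\lambda}\nu$, and \emph{light} otherwise. We write $\eta$ for the fraction of points that are heavy.
\end{definition}

A uniform instance has $\nu$ candidates and $\lambda$ solutions on average. For a set $S$ of at most $d$ points, let $\enc(S)\in\bits^{d(m+1)}$ list the strings $1\|u$, for $u\in S$, in increasing order, padded with zeros. Let $w(x)=\enc(W(x))$ if $|W(x)|\le d$. Otherwise let $w(x)=0\cdots01$, which encodes no set. Our target is
\[
\ket{\Gamma_\Sigma}=2^{-N/2}\sum_{x\in\bits^N}\ket x\ket{w(x)}.
\]

\begin{theorem}\label{thm:sieve}
Given a sieve problem $\Sigma$, with $g$ specified by a circuit, one can construct in polynomial time a unitary circuit that prepares $\ket{\Gamma_\Sigma}$ within $O\big(\sqrt{\lambda\eta+2^{-\lambda}}\big)$. The implied constant is absolute, and $g$ is used as a black box.
\end{theorem}

The proof is in the next subsection. We first collect the facts about random instances that it needs.

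Call a set $S$ of points \emph{independent} if the vectors $v(u)$, for $u\in S$, are distinct and linearly independent modulo $2$. These vectors are then the first columns of an efficiently computable $0/1$ matrix $B_S$ that is invertible modulo $2$, and hence modulo $q$. We have $S\subseteq V_A$ exactly when the first $|S|$ columns of $AB_S$ vanish. Therefore
\begin{equation}\label{eq:plant}
\Pr_A[S\subseteq V_A]=q^{-a|S|}\qquad\text{for independent }S.
\end{equation}
Single points are independent, and so are pairs with different values of $g$. Call $S$ \emph{admissible} if it is independent and $|S|\le d$.

The values of a uniform $Q$ at any $2d$ distinct points are independent and uniform. So the events that points survive $Q$ are $2d$-wise independent, each with probability $1/|E|=p$.

\begin{lemma}\label{lem:stats}
Let $x=(A,Q)$ be uniform. Form a random set $\mathbf S\supseteq W(x)$ by adding each element of $V_A\setminus W(x)$ independently with probability $p$. Then:
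\begin{enumerate}
\item $\E\big||V_A|/\nu-1\big|\le 2\eta+2^{-5\lambda/2}$.
\item $\mathbf S$ is admissible except with probability $O(\lambda\eta+2^{-\lambda})$. In particular, $\Pr[|W(x)|>d]=O(\lambda\eta+2^{-\lambda})$.
\item If $Y$ is a set of $\sigma2^m$ light points, then $\Pr[W(x)\cap Y\ne\emptyset]\ge\sigma/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The number of heavy candidates has mean $\eta\nu$, so its expected absolute deviation is at most $2\eta\nu$. The number of light candidates has mean $(1-\eta)\nu$. By pairwise independence across distinct values of $g$, its variance is at most
\[
\sum_y|g^{-1}(y)|^2q^{-a}\le2^{-5\lambda}\nu\cdot2^mq^{-a}=2^{-5\lambda}\nu^2,
\]
where $y$ ranges over the images of light points. Adding the two deviations gives the claim.

(2) For fixed $A$ and any $R\subseteq V_A$ with $|R|\le d$, we have $\Pr[R\subseteq\mathbf S\mid A]\le(2p)^{|R|}$. By part 1, $\Pr[|V_A|>2\nu]\le2\eta+2^{-5\lambda/2}$. When $|V_A|\le2\nu$,
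\[
\Pr[|\mathbf S|>d\mid A]\le\binom{|V_A|}{d}(2p)^d\le\Big(\frac{4e\lambda}{d}\Big)^d=(e/4)^{16\lambda}\le2^{-8\lambda}.
\]
The probability that $\mathbf S$ contains a heavy point is at most $\eta2^mq^{-a}\cdot2p=2\lambda\eta$.

If $\mathbf S$ has at most $d$ points, all light, and is not admissible, then it contains a minimal non-independent set $R$, of some size $j+1\le d$. The vectors of $R$ sum to zero modulo $2$, so $j$ of its points determine the value of $g$ on the last one. Hence there are at most $\binom{2^m}{j}2^{-5\lambda}\nu$ such sets of light points. Any $j$ points of $R$ are independent, so by \eqref{eq:plant}, $R\subseteq\mathbf S$ has probability at most $q^{-aj}(2p)^{j+1}$. The total is at most
\[
2p\nu\,2^{-5\lambda}\sum_{j\ge0}\frac{(2p\nu)^j}{j!}=2\lambda\,2^{-5\lambda}e^{2\lambda}\le2\lambda\,2^{-2\lambda}.
\]
Each of these bounds is $O(\lambda\eta+2^{-\lambda})$.

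(3) We may assume $\sigma>0$. Let $X=|W(x)\cap Y|$, so that $\E X=\lambda\sigma$. Splitting ordered pairs of distinct points according to whether their values of $g$ differ,
\[
\E[X(X-1)]\le(\lambda\sigma)^2+\sigma2^m\cdot2^{-5\lambda}\nu\cdot q^{-a}p^2\le(\lambda\sigma)^2+\lambda\sigma.
\]
Thus $\Pr[X>0]\ge(\E X)^2/\E[X^2]\ge\lambda\sigma/(\lambda\sigma+2)\ge\sigma/3$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
Let $\theta=2/(q^aD)$ and $Z=\sum_{j\le d}\binom{2^m}{j}\theta^j$. The circuit performs the following steps, with no measurements.
\begin{enumerate}
\item \emph{Choose the points to plant.} Prepare $Z^{-1/2}\sum_{|S|\le d}\theta^{|S|/2}\ket{\enc(S)}$. To do this, prepare the size $j$ with squared amplitude $\binom{2^m}{j}\theta^j/Z$, and then a uniform superposition of ranks below $\binom{2^m}{j}$. Convert the size and rank to a set in place. The rank of $\{u_1<\dots<u_j\}$ is $\sum_i\binom{u_i}{i}$, and this map is inverted by binary search.
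\item \emph{Check independence.} Set a flag qubit to $1$ if $S$ is not independent. All later steps are controlled on the flag being $0$.
\item \emph{Plant $S$ in $A$.} Prepare the uniform superposition over the $q^{a(M-|S|)}$ matrices $A$ with $S\subseteq V_A$. To do this, start from the matrices whose first $|S|$ columns vanish, and multiply in place by $B_S^{-1}$.
\item \emph{Choose the points to record.} For each $u\in S$, prepare a qubit in the state $(\ket1-\ket0)/\sqrt2$. Given $S$, convert these bits in place to the subset $T$ that they indicate. This gives
\[
2^{-|S|/2}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\ket{\enc(T)}.
\]
\item \emph{Erase $S$.} Prepare the uniform superposition over the $D^{|S|}$ tuples $\beta\in(E\setminus\{0\})^S$. Replace $(S,\beta)$ in place by $\syn(S,\beta)$, using Lemma~\ref{lem:decode}.
\item \emph{Fourier transform.} Apply $\ket s\mapsto|\F|^{-d}\sum_Q(-1)^{\Tr(\sum_is_iQ_i)}\ket Q$ to the syndrome. This is an invertible $\F_2$-linear map followed by Hadamard gates.
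\end{enumerate}
Since $\lambda\le m/5$, the circuit has polynomial size. Let $\ket\Psi$ be its output, a unit vector with real amplitudes. On the branch with flag $0$, all registers other than those for $A$, $Q$ and $\enc(T)$ are zero. The other branch is orthogonal to the target.

\paragraph{The amplitude of a correct output.}
Fix $x=(A,Q)$, and write $V=V_A$ and $W=W(x)$. For $s=\syn(S,\beta)$ we have $\sum_is_iQ_i=\sum_{u\in S}\beta_uQ(u)$. So the sum over $\beta$ factors over the points of $S$, with factors
\[
\sum_{\beta_u\in E\setminus\{0\}}(-1)^{\Tr(\beta_uQ(u))}=\begin{cases}D&\text{if $u$ survives $Q$},\\-1&\text{otherwise}.\end{cases}
\]
The normalizing constants of the six steps multiply to
\[
Z^{-1/2}\theta^{|S|/2}\cdot q^{-a(M-|S|)/2}\cdot2^{-|S|/2}\cdot D^{-|S|/2}\cdot|\F|^{-d}=2^{-N/2}Z^{-1/2}D^{-|S|}.
\]
Hence the amplitude of $\ket x\ket{\enc(T)}$, with flag $0$, is
\[
2^{-N/2}Z^{-1/2}\sum_{\substack{T\subseteq S\subseteq V\\S\text{ admissible}}}(-1)^{|S\setminus T|}(-1)^{|S\setminus W|}D^{-|S\setminus W|}.
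\]
When $T=W$ the two signs cancel. Moreover $1/D=p/(1-p)$, so the random set of Lemma~\ref{lem:stats} satisfies
\[
\Pr[\mathbf S=S\mid x]=(1-p)^{|V|-|W|}D^{-|S\setminus W|}\qquad\text{for }W\subseteq S\subseteq V.
\]
The amplitude of $\ket x\ket{w(x)}$ is therefore
\begin{equation}\label{eq:amp}
2^{-N/2}\cdot Z^{-1/2}(1-p)^{-(|V|-|W|)}\cdot\Pr[\mathbf S\text{ admissible}\mid x].
\end{equation}
This also holds when $|W|>d$, since both the amplitude and the probability are then zero.

\paragraph{The overlap with the target.}
We have $Z\le\exp(2^m\theta)=\exp(2\nu/D)$ and $\nu/D=\lambda/(1-p)\le\lambda+2p\lambda$. Using $(1-p)^{-1}\ge e^p$, we get for $|W|\le d$ that
\[
Z^{-1/2}(1-p)^{-(|V|-|W|)}\ge\exp\big(\lambda(|V|/\nu-1)-18p\lambda\big)\ge1-\lambda\big||V|/\nu-1\big|-18p\lambda.
\]
Multiply \eqref{eq:amp} by $2^{-N/2}$ and sum over $x$. By Lemma~\ref{lem:stats} and $p\le\lambda2^{-5\lambda}$,
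\[
\langle\Gamma_\Sigma|\Psi\rangle\ge\Pr[\mathbf S\text{ admissible}]-\lambda\,\E\big||V_A|/\nu-1\big|-18p\lambda\ge1-O(\lambda\eta+2^{-\lambda}).
\]
Both states are unit vectors, so their squared distance is $2-2\langle\Gamma_\Sigma|\Psi\rangle=O(\lambda\eta+2^{-\lambda})$.
\end{proof}

\begin{remark}
There is no conflict with lower bounds for quantum search, because the algorithm does not choose its instance. Changing $g$ at one point changes $W(x)$ for at most a $2\lambda2^{-m}$ fraction of instances, and so barely moves $\ket{\Gamma_\Sigma}$.
\end{remark}

\section{Quantum Generation Does Not Imply Prediction}\label{sec:quantum}

We now prove our main result.

\begin{theorem}\label{thm:main}
Assume that an exponentially hard one-way function exists, or that SIS is hard. Then there are boolean functions $f_t$, on a strictly increasing number $n_t=\poly(t)$ of bits, with the following properties.
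\begin{enumerate}
\item A deterministic algorithm, given $t$ and $\epsilon$, outputs in time $\poly(t/\epsilon)$ a quantum circuit that prepares $\ket{D_{f_t}}$ within $\epsilon$.
\item For every constant $K$, there are infinitely many $t$ for which no quantum circuit of size $t^K$ predicts $f_t$ with advantage $t^{-K}$.
\end{enumerate}
Hence the class $\{f_t\}$ refutes the QGEN version of Conjecture~\ref{conj:formal}. The implication from one-way functions holds relative to every classical oracle.
\end{theorem}

To have a concept at every large input length, one can add dummy variables.

\subsection{From Sieve Problems to a Concept}

Let $\mathcal L=(\Sigma_1,\dots,\Sigma_k)$ be a list of sieve problems, with solution maps $w_1,\dots,w_k$. For a tuple $\mathbf x=(x_1,\dots,x_k)$ of instances, define
\[
w_{\mathcal L}(\mathbf x)=w_1(x_1)\|\cdots\|w_k(x_k),\qquad f_{\mathcal L}(\mathbf x,r)=\langle r,w_{\mathcal L}(\mathbf x)\rangle.
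\]
Let $n$ be the input length of $f_{\mathcal L}$.

\begin{lemma}\label{lem:examples}
From unitary circuits that prepare each $\ket{\Gamma_{\Sigma_i}}$ within $\epsilon_i$, one can construct in polynomial time a circuit that prepares $\ket{D_{f_{\mathcal L}}}$ within $\sum_i\epsilon_i$.
\end{lemma}
\begin{proof}
Hadamard gates on the solution registers turn $\bigotimes_i\ket{\Gamma_{\Sigma_i}}$ into the phase state $\ket\Phi=2^{-n/2}\sum_{z}(-1)^{f_{\mathcal L}(z)}\ket z$, where $z=(\mathbf x,r)$. Using a control qubit, prepare $(\ket{+}^{\otimes n}\ket0+\ket\Phi\ket1)/\sqrt2$. A Hadamard gate on the control gives $\ket{D_{f_{\mathcal L}}}$. The errors add by the triangle inequality.
\end{proof}

For a sieve problem and a set $Y$ of points, let $\pi(Y)=\Pr_x[\,|W(x)|\le d\text{ and }W(x)\cap Y\ne\emptyset\,]$.

\begin{lemma}\label{lem:search}
Suppose that $\mathcal L$ contains $t$ copies of $\Sigma$, and that a quantum circuit of size $s$ predicts $f_{\mathcal L}$ with advantage $\alpha$. Let $Y$ be a set of points of $\Sigma$ with $e^{-t\pi(Y)}\le\alpha/4$. Then a quantum circuit of size $\poly(sn/\alpha)$, given a uniform instance $x$ of $\Sigma$, outputs an element of $W(x)\cap Y$ with probability at least $1/\poly(n/\alpha)$. Both polynomials are absolute.
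\end{lemma}
\begin{proof}
Place $x$ at a random one of the $t$ copies, and fill the other positions of $\mathbf x$ uniformly. Then $\mathbf x$ is uniform and independent of the chosen position. For at least an $\alpha$ fraction of tuples $\mathbf x$, the predictor has advantage at least $\alpha/2$ over the choice of $r$. Its input is classical, so it can be run repeatedly. By Theorem~\ref{thm:gl}, we obtain a list of $\poly(n/\alpha)$ strings that contains $w_{\mathcal L}(\mathbf x)$ with probability at least $\alpha/2$.

Except with probability $(1-\pi(Y))^t\le\alpha/4$, the block of $w_{\mathcal L}(\mathbf x)$ at one of the $t$ copies encodes a set that meets $Y$. Choose a random string from the list, and output a random element of the set encoded in its block at the position of $x$. This succeeds with probability at least $\alpha/(4td\cdot\poly(n/\alpha))$, and $td\le n$.
\end{proof}

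\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under either assumption, we will give sieve problems $\Sigma_m$ on $m$-bit points, constructible in time $\poly(m)$, with $\lambda=\Omega(m)$ and $\eta\le2^{-\Omega(m)}$. By Theorem~\ref{thm:sieve} and Lemma~\ref{lem:stats}, there are then constants $\gamma>0$ and $m_0$ such that, for $m\ge m_0$, the preparation error, the fraction $\eta$ and the probability $\Pr[|W(x)|>d]$ are all at most $2^{-\gamma m}$. For $t\ge m_0$, let $\mathcal L_t$ contain $t$ copies of $\Sigma_m$ for each $m_0\le m\le t$, and let $f_t=f_{\mathcal L_t}$.

\paragraph{Generation.} By Lemma~\ref{lem:examples}, it is enough to prepare each $\ket{\Gamma_{\Sigma_m}}$ within $\epsilon/(2t^2)$, leaving $\epsilon/2$ for compilation. If $2^{-\gamma m}\le\epsilon/(2t^2)$, use Theorem~\ref{thm:sieve}. Otherwise $2^m\le(2t^2/\epsilon)^{1/\gamma}$, and we compute $w(x)$ reversibly by trying every $u$. This proves property 1.

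\paragraph{What a predictor would give.} Suppose that property 2 fails. By Lemma~\ref{lem:search}, there is a constant $K'$ such that the following holds for all large $t$.
\begin{quote}
$(*)$ If $m_0\le m\le t$, and $Y$ is a set of points of $\Sigma_m$ with $\pi(Y)\ge t^{-1/2}$, then a quantum circuit of size $t^{K'}$ finds an element of $W(x)\cap Y$ with probability at least $t^{-K'}$.
\end{quote}
It remains to define $\Sigma_m$ and to contradict $(*)$ under each assumption.

\paragraph{From SIS.} Let $g$ be the identity, take $q$ and $a$ from Definition~\ref{def:sis}, and let $\lambda$ be the largest power of two not exceeding $m/10$. Then $\nu\ge2^{m/2}\ge2^{5\lambda}$ and $\eta=0$. For $Y=\bits^m$, Lemma~\ref{lem:stats} gives $\pi(Y)\ge1/3-o(1)$. By $(*)$ with $t=m$, a polynomial-size circuit finds $u$ with $A(1\|u)=0$ with inverse-polynomial probability, when $Q$ is chosen at random. This solves SIS.

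\paragraph{From a one-way function.} Let $g=g_m$ and $c$ be as in Definition~\ref{def:owf}. We may take $c\le1$ rational. Let $q=2$, let $\lambda$ be the largest power of two not exceeding $cm/20$, and put $\ell=5\lambda\in(cm/8,cm/4]$. Define
\[
F_m(j)=\Pr_u\big[\,|g^{-1}(g(u))|>2^{m-j\ell}\,\big].
\]
Call an integer $j\ge1$ \emph{safe} if there is $\gamma'>0$ such that $F_m(j)\le2^{-\gamma'm}$ for all large $m$. A random guess inverts $g$ with probability at least $2^{-\ell}F_m(1)$. Hence $F_m(1)\le2^{-3cm/4}$, and $1$ is safe. If $j\ge8/c$, then $j\ell>m$ and $F_m(j)=1$, so $j$ is not safe.

Let $j$ be the largest safe integer, which is a constant, and set $a=(j-1)\ell$. Then $\eta=F_m(j)\le2^{-\Omega(m)}$. Since $F_m(j)<1$ for large $m$, we have $j\ell\le m$, that is, $\nu\ge2^{5\lambda}$. This defines $\Sigma_m$.

Fix $0<\delta<\min(\gamma,c/(8K'))$. Since $j+1$ is not safe, $F_m(j+1)>2^{-\delta m/2}$ for infinitely many $m$. Take a large such $m$, and let $Y$ be the set of light points $u$ with $|g^{-1}(g(u))|>2^{m-a-2\ell}$. Its density is $F_m(j+1)-\eta$. By Lemma~\ref{lem:stats},
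\[
\pi(Y)\ge\tfrac13\big(2^{-\delta m/2}-2^{-\gamma m}\big)-2^{-\gamma m}\ge2^{-\delta m}.
\]
Apply $(*)$ with $t=\lceil2^{2\delta m}\rceil\ge m$, and call the resulting circuit $C$. Note that $t^{K'}\le2^{cm/4+O(1)}$.

To invert $y=g(u)$, sample $A$ uniformly subject to $A(1\|y)=0$, sample $Q$ uniformly, and output $C(A,Q)$. The condition on $A$ has probability $2^{-a}$. So, with $x=(A,Q)$ uniform, the success probability is
\[
\sum_y\frac{|g^{-1}(y)|}{2^m}\cdot2^a\cdot\Pr\big[A(1\|y)=0\text{ and }g(C(x))=y\big]\ge2^{-2\ell}\Pr[C(x)\in W(x)\cap Y],
\]
where we kept only the terms with $y\in g(Y)$. This is at least $2^{-3cm/4-O(1)}$, and the inverter has size $2^{cm/4+O(1)}$. For large $m$, this contradicts the hardness of $g$.

\medskip
Finally, property 1 gives an efficient QGEN learner that takes no samples. An efficient PAC learner, run with error $1/4$, would output circuits that violate property 2. Both $g$ and the predictor were used as black boxes, so the argument relativizes.
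\end{proof}

\begin{remark}[Injective one-way functions]\label{rem:injective}
Suppose that $g$ is injective, and one-way only against polynomial-size quantum circuits. Let $T=T(m)\le2^m$ be the largest integer such that no circuit of size at most $T$ inverts $g$ with probability above $1/T$. Then $T$ is superpolynomial. Take $q=2$, let $\lambda$ be the largest power of two not exceeding $(\log T)/10$, and set $a=m-5\lambda$, so that $\eta=0$. Let $\mathcal L$ consist of $m$ copies of this problem. Given $\lambda$ as advice, we can prepare $\ket{D_{f_{\mathcal L}}}$ in polynomial time with negligible error. A polynomial-size predictor with inverse-polynomial advantage would, by Lemma~\ref{lem:search} and the inverter above, give a polynomial-size circuit that inverts $g$ with probability $2^{-5\lambda}/\poly(m)>1/T$. So no such predictor exists.
\end{remark}

\section{Classical Generation Implies Prediction Relative to a Random Oracle}\label{sec:classical}

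In this section, a \emph{generator} $G$ is a classical circuit with $\mathcal O$-gates that maps a uniform seed $\rho$ to a pair $(x,b)\in\bits^n\times\bits$. We write $G^H$ for its output distribution, and $s$ for the length of its description. Then $s$ bounds $n$, the seed length, and the number and length of the queries. Throughout, $1/\epsilon$ is an integer.

\begin{theorem}\label{thm:classical}
There is a randomized classical oracle algorithm, with input $(G,\epsilon)$ and running time $\poly(s/\epsilon)$, for which the following holds. For almost every $H$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all $G$, and all $f$ with $\TV(G^H,D_f)\le\epsilon$, with probability at least $1-2^{-1/\epsilon}$ the algorithm outputs a classical $\mathcal O$-circuit that has error at most $124\epsilon$ for $f$.
\end{theorem}

Note that $G$ and $f$ are chosen after $H$. We first treat a fixed $G$ on average over $H$, and then remove this restriction.

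\subsection{A Predictor for a Fixed Generator}

Fix $G$. Only the values of $H$ on strings of length at most $s$ matter. For a partial assignment $\tau$ to these values, let $U_\tau$ be the uniform distribution on the oracles $H\supseteq\tau$. Define
\[
p_b(H,x)=2^n\Pr_\rho[G\text{ outputs }(x,b)\text{ with oracle }H],\qquad\zeta(H,x)=\min_{b\in\bits}\big(|p_b-1|+p_{1-b}\big),
\]
and let $f_H(x)$ be a minimizing label $b$. Then
\[
\Delta(H):=\min_f\TV(G^H,D_f)=\tfrac12\,\E_x\,\zeta(H,x).
\]

Let $\sigma$ be a partial assignment. Consider the experiment that draws $H$ from $U_\sigma$ and runs $G$ on a uniform seed, obtaining $(x,b)$. Let $R$ be the set of points at which this run queries $H$. The predictor $P_\sigma$ acts as follows on input $x$, with all probabilities referring to this experiment.
\begin{enumerate}
\item Set $\tau=\sigma$.
\item Repeat at most $4s^2/\epsilon$ times: if some point $i$ not assigned by $\tau$ has $\Pr[i\in R\mid x,\,H\supseteq\tau]\ge1/(4s)$, query the first such point and add the answer to $\tau$.
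\item Output the more likely value of $b$, given $x$ and $H\supseteq\tau$.
\end{enumerate}
If a conditioning event has probability zero, it outputs $0$. These probabilities can be computed from $G,\tau,x$ in polynomial space, by summing over seeds and sequences of oracle answers. Hence $P_\sigma$ runs in polynomial time with access to $\mathcal O$.

\begin{lemma}\label{lem:predict}
In the experiment above, $\Pr[P_\sigma(x)\ne b]\le\epsilon+20\,\E_{H\sim U_\sigma}\Delta(H)$.
\end{lemma}

\begin{proof}
The predictor's queries are distinct, each lies in $R$ with conditional probability at least $1/(4s)$, and $|R|\le s$. So it makes at most $4s^2$ queries in expectation, and exhausts its budget with probability at most $\epsilon$.

Now fix $x$, and a final assignment $\tau$ at which no point qualifies in step 2. With expectations over $H\sim U_\tau$, put
\[
\mu_b=\E\,p_b(H,x),\qquad\zeta_b=\E\big|p_b(H,x)-\mathbf 1[f_H(x)=b]\big|,\qquad\bar\zeta=\zeta_0+\zeta_1=\E\,\zeta(H,x).
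\]
The probability that the experiment produces $x$, and that the predictor ends at $\tau$ and errs, is $2^{-n}\Pr_{U_\sigma}[H\supseteq\tau]\min(\mu_0,\mu_1)$. For fixed $x$, the events $H\supseteq\tau$ for different final assignments are disjoint. So the lemma follows by summing over $x$ and $\tau$, once we show that
\begin{equation}\label{eq:leaf}
\min(\mu_0,\mu_1)\le10\bar\zeta.
\end{equation}

By symmetry, assume $\mu_1\ge\mu_0>0$. Let $C_b$ be the set of query--answer pairs outside $\tau$ in a run of the experiment conditioned on output $(x,b)$ and on $H\supseteq\tau$. Draw $C_0$, $C_1$ and $H\sim U_\tau$ independently, and write $H[C]$ for $H$ overwritten by $C$. Given a run, the unread oracle values outside $\tau$ are uniform. Thus $H[C_b]$ is distributed as the oracle in the conditioned experiment, and by Bayes' rule it has density $p_b/\mu_b$ with respect to $U_\tau$.

Any given point occurs in $C_1$ with probability at most $\frac1{4s}\cdot\frac{\mu_0+\mu_1}{\mu_1}\le\frac1{2s}$. Since $C_0$ has at most $s$ points, the two have no point in common with probability at least $1/2$. In that case $H[C_1][C_0]=H[C_0][C_1]$, and this oracle gives $x$ one of the two labels. Therefore
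\begin{equation}\label{eq:commute}
\Pr\big[f_{H[C_1][C_0]}(x)=1\big]+\Pr\big[f_{H[C_0][C_1]}(x)=0\big]\ge\tfrac12.
\end{equation}

To bound the first term, let $\phi(H)=\Pr_{C_0}[f_{H[C_0]}(x)=1]\in[0,1]$. Then
\[
\E\,\phi=\E\big[p_0\,\mathbf 1[f_H(x)=1]\big]/\mu_0\le\zeta_0/\mu_0.
\]
Since $p_1\le1+|p_1-\mathbf 1[f_H(x)=1]|$, the first term of \eqref{eq:commute} is
\[
\frac{\E[p_1\phi]}{\mu_1}\le\frac{\E\,\phi+\zeta_1}{\mu_1}\le\frac{\zeta_0+\mu_0\zeta_1}{\mu_0\mu_1}.
\]
In the same way, the second term is at most $(\zeta_1+\mu_1\zeta_0)/(\mu_0\mu_1)$. So \eqref{eq:commute} gives $\mu_0\le2\bar\zeta(1+1/\mu_1)$.

Finally, $|\mu_0+\mu_1-1|\le\bar\zeta$. If $\bar\zeta\le1/2$, then $\mu_1\ge1/4$, and hence $\mu_0\le10\bar\zeta$. Otherwise $\mu_0\le(1+\bar\zeta)/2\le3\bar\zeta/2$. This proves \eqref{eq:leaf}.
\end{proof}

\subsection{Generators That Depend on the Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
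Let $k=4(s+1/\epsilon)$ and $\kappa=\epsilon^2/(8sk)$. The algorithm keeps a record of all the values of $H$ that it has read.
\begin{enumerate}
\item Run $G$ on $\lceil(k+\ln(s/\kappa))/\kappa\rceil$ independent seeds.
\item Repeat for up to $k$ rounds. Let $\sigma$ be the record at the start of the round, and test $P_\sigma$ on $k/\epsilon^2$ fresh outputs of $G$. If it mislabels at most a $122\epsilon$ fraction of them, output a circuit for $P_\sigma$ and stop.
\end{enumerate}
Each round adds $\poly(s/\epsilon)$ entries to the record, so the running time is polynomial.

Say that the algorithm \emph{fails} if $\Delta(H)\le\epsilon$, but it does not output a predictor that mislabels a sample from $G^H$ with probability at most $123\epsilon$. For fixed $G$ and $\epsilon$, we bound the probability of failure over both $H$ and the algorithm's coins.

Let $\omega_i(H)$ be the probability, over the seed, that $G$ queries $H$ at $i$. Then $\sum_i\omega_i(H)\le s$. At most $s/\kappa$ points have $\omega_i(H)>\kappa$, and step 1 reads all of them except with probability $e^{-k}$.

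For a partial assignment $\sigma$, consider the following events under $U_\sigma$:
\[
\mathcal A_\sigma=\{\Delta(H)\le\epsilon,\text{ and }\omega_i(H)\le\kappa\text{ for all $i$ not assigned by }\sigma\},\qquad\mathcal B_\sigma=\{\Delta(H)>2\epsilon\}.
\]
If $H\in\mathcal A_\sigma$ and $H'\in\mathcal B_\sigma$, then running $G$ with both oracles on the same seed shows that
\[
\epsilon<\Delta(H')-\Delta(H)\le\TV(G^H,G^{H'})\le\sum_{i:H(i)\ne H'(i)}\omega_i(H).
\]
On the unassigned points, the vector $\omega(H)$ has squared norm at most $s\kappa$. By Theorem~\ref{thm:talagrand},
\[
\Pr_{U_\sigma}[\mathcal A_\sigma]\Pr_{U_\sigma}[\mathcal B_\sigma]\le\exp\big(-\epsilon^2/(4s\kappa)\big)=e^{-2k}.
\]
Call $\sigma$ \emph{sound} if $\Pr_{U_\sigma}[\mathcal B_\sigma]\le\epsilon$. Since $\epsilon\ge e^{-k}$, every unsound $\sigma$ has $\Pr_{U_\sigma}[\mathcal A_\sigma]\le e^{-k}$.

Given the algorithm's history at the start of a round, $H$ has distribution $U_\sigma$. Apart from step 1 missing a point, there are three ways to fail.
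\begin{itemize}
\item \emph{Some round has an unsound record.} If $\Delta(H)\le\epsilon$ and step 1 missed nothing, then $H\in\mathcal A_\sigma$ in every round. So this contributes at most $ke^{-k}$.
\item \emph{All $k$ rounds have sound records, and all tests reject.} For sound $\sigma$ we have $\E_{U_\sigma}\Delta\le3\epsilon$. By Lemma~\ref{lem:predict}, the expected fraction of mistakes is at most $61\epsilon$. By Markov's inequality, the test rejects with conditional probability at most $1/2$. So this contributes at most $2^{-k}$.
\item \emph{A test accepts a predictor whose mistake probability on $G^H$ exceeds $123\epsilon$.} By Hoeffding's inequality, this contributes at most $ke^{-2k}$.
\end{itemize}
The failure probability is thus at most $(2k+2)2^{-k}$.

Call $H$ \emph{bad} for $(G,\epsilon)$ if the algorithm fails with probability more than $2^{-k/4}$ over its coins. By Markov's inequality, $H$ is bad with probability at most $(2k+2)2^{-3k/4}$. There are at most $2^s$ generators of description length $s$, so these bounds have a finite sum over all pairs $(G,\epsilon)$. By the Borel--Cantelli lemma, almost every $H$ is bad for only finitely many pairs, and hence for no pair with $\epsilon$ at most some $\epsilon_0$.

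If $\TV(G^H,D_f)\le\epsilon$, then $\Delta(H)\le\epsilon$. When the algorithm does not fail, its predictor mislabels a sample from $D_f$ with probability at most $123\epsilon+\epsilon$. Since $2^{-k/4}\le2^{-1/\epsilon}$, the theorem follows.
\end{proof}

\subsection{The Separation}

\begin{corollary}\label{cor:both}
With probability $1$, all of the following hold relative to $\mathcal O$.
\begin{enumerate}
\item Exponentially hard one-way functions exist.
\item Conjecture~\ref{conj:formal} is true, for both classical and quantum learners.
\item The QGEN version of Conjecture~\ref{conj:formal} is false.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Let the $i$th bit of $g_m(u)\in\bits^m$ be $H(u\|i)$, with $i$ written in $m$ bits. Fix all other values of $H$. Apply Theorem~\ref{thm:cglq}, taking as advice the description of the best inverting circuit of size at most $2^{m/5}$. The expected success probability of that circuit is at most $\poly(m)2^{-3m/5}$. So its success probability exceeds $2^{-m/5}$ with probability at most $\poly(m)2^{-2m/5}$ over $H$. By the Borel--Cantelli lemma, this almost surely happens for only finitely many $m$.

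(2) To learn with error $\epsilon$ and confidence $1-\delta$, let $1/\epsilon'=\lceil\max(124/\epsilon,\,1/\epsilon_0,\,\log(2/\delta))\rceil$. Run the GEN learner with parameters $\epsilon'$ and $\delta/2$, and apply Theorem~\ref{thm:classical} to its output.

(3) This follows from part 1 and Theorem~\ref{thm:main}.
\end{proof}

Parts 1 and 2 show that no relativizing argument derives a counterexample with classical generators from one-way functions, even exponentially hard ones.

\section{Conclusion}\label{sec:conclusion}

With only unstructured hardness available, a classical computer can make up uniform examples of a function only if the function is predictable. A quantum computer can do so for a function that no efficient quantum circuit predicts. We close with three questions.

\paragraph{Polynomial hardness.} Does Theorem~\ref{thm:main} follow from every quantum-secure one-way function? We used exponential hardness both to deal with irregular preimage sizes and to reach exponentially small error. The SIS case shows that the algorithm itself does not require it.

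\paragraph{Concepts with small circuits.} Can the hard class consist of polynomial-size circuits, under unstructured assumptions? A generator would then act as a public key, and the concept as a secret key. So this question is close to that of basing public-key encryption, with classical keys and ciphertexts, on one-way functions.

\paragraph{Other uses of complete solution lists.} Theorem~\ref{thm:sieve} supplies a uniform string together with a hard-to-compute secret that the string determines. Unlike a preimage under a permutation, the secret comes with no evident proof that it is complete. Which other applications of one-way permutations can do without such a proof?

\end{document}
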